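\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}

\renewcommand{\emptyset}{\varnothing}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\bsc}{\boldsymbol{c}}
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\bsz}{\boldsymbol{z}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\umu}{\underline{\mu}}
\newcommand{\omu}{\overline{\mu}}
\newcommand{\ult}{\underline{\tau}}
\newcommand{\osigsq}{{\overline\sigma}^2}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Mean dimension of multiquadrics by second differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

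\begin{abstract}
We give a short proof of the theorem of Hoyt and Owen that generalized
multiquadric radial basis functions on $\real^d$ have mean dimension
$1+O(1/d)$, with the same explicit bound and the same $O(1/d^2)$
remainder. The proof compares a second difference with a main effect,
and needs no expansion of the variance or of the Sobol' indices.
It uses two positive moments of the inputs in place of six, gives a
bound at finite $d$, and also covers the logarithmic case that Hoyt and
Owen conjectured.
\end{abstract}

\section{Introduction}

Radial basis functions (RBFs) are a standard tool for interpolating
scattered data in $\real^d$. Among the best known are the generalized
multiquadrics $(a+\Vert\bsx-\bsc\Vert^2)^p$, whose case $p=1/2$ goes
back to \cite{hard:1971}. When $\bsx$ has many independent components,
these functions are close to additive, which makes them poor building
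blocks for a target with strong interactions. The closeness can be
measured by the mean dimension $\nu(f)$, the average order of
interaction in the analysis of variance (ANOVA) decomposition of $f$.

The main theorem of \citet[Theorem 1]{hoyt:owen:2023} makes this
precise. Write the multiquadric as the $p$'th power of a sum of $d$
independent nonnegative variables, the sum having mean $\mu_{1:d}$ and
variance $\sigma^2_{1:d}$. For nonzero $p<1$ they show that
\begin{align}\label{eq:main}
\nu(f)\le 1+\frac{(p-1)^2}{2}\frac{\sigma^2_{1:d}}{(\mu_{1:d})^2}
+O\Bigl(\frac1{d^2}\Bigr),
\end{align}
given bounds on six moments and one negative moment of the summands.
Their proof, the only one we know of, writes $\nu(f)$ as a sum of
Sobol' indices divided by a variance and expands the two separately.
The variance takes a fifth order Taylor expansion, the first six
moments of the sum, and a decoupling argument for the remainder. The
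Sobol' indices take a further expansion, with six conditional variances
and covariances to estimate. Much of the outcome, including the third
moment terms, cancels in the ratio.

Here we bound $\nu(f)-1$ directly. It is at most a sum of mean squared
second differences of $f$, divided by the variance. For a multiquadric,
the second difference in inputs $i$ and $j$ is bounded above in terms
of a one dimensional integral, and Jensen's inequality bounds an
increment of the main effect of input $j$ below by the same integral.
The variances of the main effects add up to at most the variance of
$f$, which therefore drops out without being estimated. All that
remains is to show that one negative moment is $1+O(1/d)$.

The first of those steps is known. It is the bound of \cite{houd:1997}
on the bias in the Efron--Stein inequality, extended to nonsymmetric
functions by \cite{bous:houd:2019}; see also \cite{maur:2019}. In
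sensitivity analysis the mean squared second difference gives the
superset importance of \cite{liu:owen:2006}, which
\cite{rous:etal:2014} bound by mixed derivatives through Poincar\'e
inequalities. Approximating a negative moment of a sum by the same
power of its mean is also a well studied problem; see \cite{sung:2010}
and its references. Two devices come from \cite{hoyt:owen:2023}:
deleting a nonnegative summand to bound a derivative, as in their
Lemma~2, and bounding a high negative moment through the geometric
mean, as in their Propositions 5 and~8. What we add is the comparison
with the main effect. We prove all of the steps, including the known ones.

The paper is arranged as follows. Section~\ref{sec:notation} sets up
the ANOVA and bounds mean dimension by second differences.
Section~\ref{sec:multiq} proves~\eqref{eq:main} from that bound and two
short propositions, and then considers when the negative moment
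assumption can be dropped. Section~\ref{sec:discussion} discusses where
the savings come from. The two propositions are in
Appendices~\ref{sec:negmoment} and~\ref{sec:compare}.
Appendix~\ref{sec:positive} proves the extension without negative
moments and is not needed for the main result.

\section{Notation and elementary results}\label{sec:notation}

Let $\bsz=(z_1,\dots,z_d)$ have independent components, and let $\bsz'$
be an independent copy of it. We write $[d]=\{1,\dots,d\}$. Replacing
$z_i$ by $z_i'$ in $\bsz$ gives the point $\bsz^{(i)}$, and replacing
$z_j$ by $z_j'$ as well gives $\bsz^{(ij)}$. Sums over $i\ne j$ run
over ordered pairs, and $\Vert X\Vert_2=\e(X^2)^{1/2}$.

\subsection{ANOVA and mean dimension}

A square integrable $f(\bsz)$ has the decomposition
$f=\sum_{u\subseteq[d]}f_u$ \citep{hoef:1948,efro:stei:1981}. The
effect $f_u$ is a function of the $z_k$ with $k\in u$, and it has mean
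zero over any one of them when the others are held fixed. The variance
components $\sigma^2_u=\var(f_u(\bsz))$ sum to
$\sigma^2=\var(f(\bsz))$. When $\sigma^2>0$, the mean dimension is
$$
\nu(f)=\frac1{\sigma^2}\sum_{u\subseteq[d]}|u|\sigma^2_u\ge1.
$$
The main effect of $z_j$ has variance
$\ult^2_j=\sigma^2_{\{j\}}=\var(\e(f(\bsz)\mid z_j))$, and clearly
$\sum_j\ult_j^2\le\sigma^2$.

\subsection{Second differences}

For $i\ne j$, put
$$
D_{ij}=f(\bsz)-f(\bsz^{(i)})-f(\bsz^{(j)})+f(\bsz^{(ij)})
\quad\text{and}\quad
\Upsilon^2_{ij}=\frac14\e(D_{ij}^2).
$$
In terms of mean dimension, the inequality of \cite{houd:1997} and
\cite{bous:houd:2019} reads as follows.

\begin{proposition}\label{prop:second}
If $0<\sigma^2<\infty$, then
$$\nu(f)\le1+\frac1{2\sigma^2}\sum_{i\ne j}\Upsilon^2_{ij}.$$
\end{proposition}
\begin{proof}
An effect $f_u$ cancels from $D_{ij}$ unless $u$ contains both $i$ and
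$j$, and then it contributes four terms of mean square $\sigma^2_u$.
Any two of the surviving terms are orthogonal, because one of them has
an argument that the other lacks. Thus
$\Upsilon^2_{ij}=\sum_{u\supseteq\{i,j\}}\sigma^2_u$, and
\[
\sum_{i\ne j}\Upsilon^2_{ij}=\sum_u|u|(|u|-1)\sigma^2_u
\ge2\sum_u(|u|-1)\sigma^2_u=2\sigma^2(\nu(f)-1).\qedhere
\]
\end{proof}

\section{Generalized multiquadrics}\label{sec:multiq}

\subsection{Parametrization}

Following \cite{hoyt:owen:2023}, we take $z_j=(x_j-c_j)^2$ and add
$a\ge0$ to $z_1$. The multiquadric becomes $(z_{1:d})^p$, where the
subscript $1{:}d$ denotes a sum over $j\in[d]$. Neither this
componentwise substitution nor a nonzero constant factor changes the
mean dimension. From now on the $z_j$ are arbitrary independent
nonnegative variables, with means $\mu_j>0$ and variances
$\sigma^2_j<\infty$. Let $y_j=z_j/\mu_{1:d}$, so that $\e(y_{1:d})=1$.
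For $p<1$ we study
\begin{align}\label{eq:f}
f(\bsz)=g(y_{1:d}),\quad\text{where}\quad
g(s)=\begin{cases}s^p/p,&p\ne0\\ \log s,&p=0.\end{cases}
\end{align}
In both cases $g'(s)=s^{p-1}$. For $p\ne0$, this $f$ has the mean
dimension of $(z_{1:d}/\mu_{1:d})^p$.

\subsection{Assumptions on the inputs}

We always suppose that $\sigma^2_{1:d}>0$, which says that $f$ is not
constant. Our conditions are that, for all $j\in[d]$,
\begin{align}
0<\umu\le\mu_j&\le\omu<\infty,\label{eq:mean}\\
\sigma_j^2&\le\osigsq<\infty,\quad\text{and}\label{eq:var}\\
\e(z_j^{-\alpha})&\le M_\alpha<\infty\label{eq:neg}
\end{align}
for a fixed $\alpha>0$. Implied constants depend only on $p$ and the
constants in these conditions, so the distributions of the $z_j$ are
free to change with $d$.

\cite{hoyt:owen:2023} assume~\eqref{eq:mean} and~\eqref{eq:neg}, the
latter as a standing assumption of their Section~3.3. They also bound
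the central moments of orders $2$ through $6$, of which we keep
only the bound~\eqref{eq:var}.

\subsection{Main result}\label{sec:main}

For $d\ge3$, define
\begin{align}\label{eq:K}
W_{ij}=\sum_{k\ne i,j}y_k,\qquad r=4-2p\qquad\text{and}\qquad
K=\max_{i\ne j}\e(W_{ij}^{-r}).
\end{align}
Since $\e(W_{ij})\le1$, Jensen's inequality gives $K\ge1$.
Proposition~\ref{prop:K} in Appendix~\ref{sec:negmoment} shows that
$K=1+O(1/d)$. Proposition~\ref{prop:compare} in
Appendix~\ref{sec:compare} shows that if $K$ is finite, then so is
$\sigma^2$, and
\begin{align}\label{eq:compare}
\Upsilon^2_{ij}\le(p-1)^2K\,\var(y_i)\,\ult^2_j.
\end{align}

\begin{theorem}\label{thm:main}
Let independent $z_j\ge0$ satisfy the mean bounds~\eqref{eq:mean}, the
variance bound~\eqref{eq:var} and the negative moment
bound~\eqref{eq:neg}. Let $f$ be given by~\eqref{eq:f} with $p<1$.
Then, as $d\to\infty$,
\begin{align}\label{eq:thm}
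\nu(f)\le1+\frac{(p-1)^2}2\frac{\sigma^2_{1:d}}{(\mu_{1:d})^2}K
=1+\frac{(p-1)^2}2\frac{\sigma^2_{1:d}}{(\mu_{1:d})^2}
+O\Bigl(\frac1{d^2}\Bigr).
\end{align}
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:K}, $K$ is finite for large $d$. Then
Proposition~\ref{prop:second} and~\eqref{eq:compare} give
$$
\nu(f)-1\le\frac{(p-1)^2}2K\sum_{i=1}^d\var(y_i)
\sum_{j=1}^d\frac{\ult^2_j}{\sigma^2}
\le\frac{(p-1)^2}2K\frac{\sigma^2_{1:d}}{(\mu_{1:d})^2}.
$$
Finally, $K=1+O(1/d)$ and
$\sigma^2_{1:d}/(\mu_{1:d})^2\le\osigsq/(d\umu^2)$.
\end{proof}

\begin{remark}
The inequality in~\eqref{eq:thm} holds at every $d$ for which
$K<\infty$. For instance, take $f=\Vert\bsx\Vert$ with
$\bsx\sim\mathcal{N}(0,I)$. Here $r=3$ and $dW_{ij}\sim\chi^2_{(d-2)}$,
so for $d\ge9$,
$$
\nu(f)\le1+\frac{d^2}{4(d-4)(d-6)(d-8)}.
$$
\end{remark}

\begin{remark}
The case $p=0$ is the bound for $\log(z_{1:d})$ conjectured in
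Remark~2 of \cite{hoyt:owen:2023}.
\end{remark}

\subsection{Weaker conditions}

Theorem~2 of \cite{hoyt:owen:2023} uses a separate argument to get
$\nu(f)\to1$, without a rate, under
conditions~\eqref{eq:mean}--\eqref{eq:neg}. That result is contained
in Theorem~\ref{thm:main} above.

One may also ask whether~\eqref{eq:neg} can be omitted. For $p\le0$ it
cannot. If the $z_j$ are uniform on $\{0,1\}$, then $f$ is infinite
with probability $2^{-d}$ and has no mean dimension. For the remaining
exponents it can, as Appendix~\ref{sec:positive} shows.

\begin{theorem}\label{thm:positive}
Let independent $z_j\ge0$ satisfy the mean bounds~\eqref{eq:mean} and
the variance bound~\eqref{eq:var}. Let $f$ be given by~\eqref{eq:f}
with $0<p<1$. Then~\eqref{eq:main} holds as $d\to\infty$.
\end{theorem}

\section{Discussion}\label{sec:discussion}

To obtain~\eqref{eq:main} from a ratio that is close to one, both the
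numerator and the denominator must be controlled to relative error
$O(1/d^2)$. Second differences remove the additive part of $f$ exactly,
and after that a relative error of $O(1/d)$ is enough. This step costs
nothing in the leading constant, because Proposition~\ref{prop:second}
counts two factor interactions with their correct weight.

The other saving is in using $\ult^2_j$ on the right side
of~\eqref{eq:compare}. A bound by a multiple of $\var(y_i)\var(y_j)$ is
just as easy, but it would leave us needing a sharp lower bound on
$\sigma^2$. Large values of $y_j$ contribute less to $\sigma^2$ than to
$\var(y_j)$, since $g$ flattens out, and higher moments are needed to
give that loss a rate. The same flattening also shrinks the second
difference, so in~\eqref{eq:compare} it need not be estimated at all.

\appendix

\section{A negative moment of a sum}\label{sec:negmoment}

Here we estimate the constant $K$ of~\eqref{eq:K}. Away from zero,
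$w^{-r}$ lies below a parabola, and near zero a higher negative moment
takes over.

\begin{proposition}\label{prop:K}
Let independent $z_j\ge0$ satisfy~\eqref{eq:mean}, \eqref{eq:var}
and~\eqref{eq:neg}, and let $p<1$. Then $K=1+O(1/d)$ as $d\to\infty$.
\end{proposition}
\begin{proof}
We know that $K\ge1$. Write $W=W_{ij}$. Then
$0\le\e(1-W)\le2\omu/(d\umu)$ and $\var(W)\le\osigsq/(d\umu^2)$, so
$\e(1-W)$ and $\e((1-W)^2)$ are both $O(1/d)$. For any fixed
$c\in(0,1)$,
$$
w^{-r}\one_{w\ge c}\le1+r(1-w)+\frac{r(r+1)}{2c^{r+2}}(1-w)^2.
$$
This is Taylor's theorem when $w\ge c$, and the right side is positive
when $w<c$. Therefore
\begin{align}\label{eq:bulk}
\e(W^{-r}\one_{W\ge c})\le1+O(1/d).
\end{align}

Now let $n=\alpha(d-2)$, with $d\ge4$ large enough that $n\ge r$. The
arithmetic-geometric mean inequality gives
$W\ge(2\omu)^{-1}\prod_{k\ne i,j}z_k^{1/(d-2)}$. By independence,
$\e(W^{-n})\le B^n$ for $B=2\omu M_\alpha^{1/\alpha}$. Choosing
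$c\le1/(2B)$, we get
$$
\e(W^{-r}\one_{W<c})\le c^{n-r}\e(W^{-n})\le c^{-r}2^{-n}=O(1/d).
$$
Adding this to~\eqref{eq:bulk} completes the proof, as neither bound
depends on $i$ or $j$.
\end{proof}

\section{Second differences and main effects}\label{sec:compare}

The next result is not asymptotic, and it does not use
conditions~\eqref{eq:mean}--\eqref{eq:neg}.

\begin{proposition}\label{prop:compare}
Let independent $z_j\ge0$ have finite variances, let $f$ be given
by~\eqref{eq:f} with $p<1$, and suppose that $K<\infty$. Then
$\sigma^2<\infty$, and for $i\ne j$,
$$
\Upsilon^2_{ij}\le(p-1)^2K\,\var(y_i)\,\ult^2_j.
$$
\end{proposition}
\begin{proof}
Write $W=W_{ij}$, which is positive almost surely. Since $|g(s)|$ is
at most a constant times $s+s^{p-2}$, the variance $\sigma^2$ is
finite, and so is $h(t)=\e(g(W+y_i+t))$ for every $t\ge0$. Let
$y'_k=z'_k/\mu_{1:d}$, let $I$ be the interval between $y_j$ and
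$y_j'$, and put
$$
L=\int_I(1+t)^{p-1}\rd t.
$$
We compare both $\ult_j^2$ and $\Upsilon^2_{ij}$ with $\e(L^2)$.

The function $s^{p-1}$ is convex and decreasing, and $\e(W+y_i)\le1$.
So by Jensen's inequality
$$
|h(y_j)-h(y_j')|=\int_I\e\bigl((W+y_i+t)^{p-1}\bigr)\rd t\ge L.
$$
Because $h(y_j)=\e(f(\bsz)\mid z_j)$, it follows that
\begin{align}\label{eq:lower}
\e(L^2)\le2\var(h(y_j))=2\ult_j^2.
\end{align}

Next, $|g''(s)|=(1-p)s^{p-2}$ is decreasing, so
\begin{align}
|D_{ij}|&=\biggl|\int_{y_j'}^{y_j}\!\int_{y_i'}^{y_i}
g''(W+s+t)\rd s\rd t\biggr|\notag\\
&\le(1-p)|y_i-y_i'|\int_I(W+t)^{p-2}\rd t.\label{eq:D}
\end{align}
For $t\ge0$, the ratio $(W+t)/(1+t)$ is a weighted average of $W$ and
$1$. By convexity, its power $-r=2(p-2)$ has mean at most
$(K+t)/(1+t)\le K$. Hence
$$
\Vert(W+t)^{p-2}\Vert_2\le\sqrt K(1+t)^{p-2}\le\sqrt K(1+t)^{p-1}.
$$
Now $W$, $y_i-y_i'$ and $I$ are independent. By Minkowski's integral
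inequality, the integral in~\eqref{eq:D} has mean square at most $KL^2$
given $I$. Thus
$$
4\Upsilon^2_{ij}=\e(D_{ij}^2)\le2(p-1)^2K\,\var(y_i)\,\e(L^2),
$$
and~\eqref{eq:lower} finishes the proof.
\end{proof}

\section{Positive exponents without negative moments}\label{sec:positive}

For $0<p<1$ the function $g$ is finite at zero, and a crude bound on
$D_{ij}$ is enough when $W_{ij}$ is small. We use two standard
inequalities. The Paley--Zygmund inequality gives
$\Pr(z\ge\e(z)/2)\ge\e(z)^2/(4\e(z^2))$ for $z\ge0$ with
$0<\e(z^2)<\infty$. For a sum $N$ of at most $d$ independent indicators
and $t>0$, \cite{hoef:1963} gives $\Pr(N\le\e(N)-t)\le e^{-2t^2/d}$.

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
Here $0\le g(s)\le(1+s)/p$, so $\sigma^2$ and $h$ are finite, and the
proof of~\eqref{eq:lower} is unchanged. Let $b=\umu/(2\omu)$ and
$\eta=\umu^2/(4\umu^2+4\osigsq)$. By the Paley--Zygmund inequality,
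$\Pr(y_k\ge b/d)\ge\eta$ for every $k$. Let $d\ge4$, and apply
Hoeffding's inequality with $t=\eta d/4$ to the number of $k\ne i,j$
with $y_k\ge b/d$. For $W=W_{ij}$ and $c=b\eta/4$, this gives
$$
\Pr(W<c)\le\epsilon:=e^{-\eta^2d/8}.
$$

On the event $W\ge c$, inequality~\eqref{eq:D} holds with $\max(W,c)$
in place of $W$. The bound~\eqref{eq:bulk} did not use~\eqref{eq:neg},
so $\e(\max(W,c)^{-r})\le1+O(1/d)+c^{-r}\epsilon$. The argument
following~\eqref{eq:D} then yields
$$
\frac14\e(D_{ij}^2\one_{W\ge c})
\le(p-1)^2\bigl(1+O(1/d)\bigr)\var(y_i)\ult^2_j.
$$

For the event $W<c$, let $G=g(y_j)-g(y_j')$. Since $g$ is increasing
and concave, $D_{ij}$ is the difference of two numbers that lie between
$0$ and $G$. As $G$ is independent of $W$, we get
$\e(D_{ij}^2\one_{W<c})\le2\epsilon\var(g(y_j))$. If $y_j'\ge b/d$,
then with $m=\max(y_j,y_j')$,
$$
p|G|\le|y_j-y_j'|m^{p-1}\le(1+1/m)^{1-p}L\le(1+d/b)L.
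$$
Also $\e(G^2\mid y_j')\ge\var(g(y_j))$, so by~\eqref{eq:lower},
$$
\eta\var(g(y_j))\le\e(G^2\one_{y_j'\ge b/d})
\le2p^{-2}(1+d/b)^2\ult_j^2.
$$

Together these bounds give
$$
\Upsilon^2_{ij}\le\Bigl((p-1)^2\bigl(1+O(1/d)\bigr)\var(y_i)
+O(d^2\epsilon)\Bigr)\ult_j^2.
$$
Summing as in the proof of Theorem~\ref{thm:main}
proves~\eqref{eq:main}, because $d^3\epsilon=O(1/d^2)$.
\end{proof}

\end{document}
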